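# SHORT PROOFS FOR INTERDICTION CUTS AND DOMINANCE INEQUALITIES WITH A MONOTONE Γ-ROBUST FOLLOWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Ljubić, and Schmidt base their exact methods for Γ-robust interdiction problems on four theorems: a reformulation by interdiction cuts, dominance inequalities, and two families of lifted cuts. The follower in these results solves a bounded integer packing problem with uncertain objective function coefficients. We give a short and self-contained proof of all four theorems. Once a threshold is fixed, each item contributes a capped profit that does not depend on the other items. This leads to a single inequality that contains both families of lifted cuts, and it makes penalized formulations and separate lifting calculations unnecessary. As the original proofs do implicitly, we assume that the domain of the follower's variables is closed under deleting items and under replacing them with substitutes. This holds for binary and for general integer variables.

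*2020 Mathematics Subject Classification.* 90C11, 90C27, 90C57.

*Key words and phrases.* Bilevel optimization, Robust optimization, Interdiction cuts, Lifting, Dominance.

## 1. INTRODUCTION

Interdiction problems are bilevel problems in which a leader blocks resources in order to reduce the profit of a follower. They are used, e.g., to study the protection of infrastructure; see Smith and Song (2020) for a survey. If the follower's variables are discrete, a common solution approach is to describe the follower's optimal value by linear cuts in the leader's variables. We study such cuts for the problem

$$\min_{x,\eta}\ \eta \quad\text{s.t.}\quad Ax\ge a,\quad x\in\{0,1\}^n,\quad \eta\ge\Phi(x), \tag{1}$$

where $x_i=1$ means that item $i\in[n]:=\{1,\dots,n\}$ is interdicted. We call $x\in\{0,1\}^n$ feasible if $Ax\ge a$. Item $i$ has the nominal profit $d_i$ per unit, which may drop to $\underline d_i:=d_i-\Delta d_i$. The follower guards against up to $\Gamma\in\{0,\dots,n\}$ such drops, so that

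$$\Phi(x)=\max_{y\in Y(x)}f(y),\qquad f(y)=d^\top y-\max_{S\subseteq[n],\,|S|\le\Gamma}\ \sum_{i\in S}\Delta d_iy_i. \tag{2}$$

The first three assumptions below are in force unless stated otherwise.

**Assumption 1.** *There are $\mathcal Y\subseteq\mathbb Z^n_+$, $B\in\mathbb R_+^{m\times n}$, $b\in\mathbb R^m_+$, and $u\in\mathbb R^n_+$ with*

$$Y(x)=\{y\in Y: x_iy_i=0,\ i\in[n]\},\qquad Y=\{y\in\mathcal Y: By\le b,\ y\le u\}.$$

**Assumption 2.** *The set $Y$ is non-empty, a feasible $x$ exists, and $d_i>0$ and $\Delta d_i\ge0$ hold for all $i\in[n]$.*

Note that $\underline d_i$ may be negative. We use two operations on a vector $y$. *Deleting* item $i$ sets $y_i$ to zero. We call $s\ne t$ a *substitute* for $t$ if $B_{\cdot s}\le B_{\cdot t}$ and $u_s\ge u_t$, where $B_{\cdot i}$ is the $i$th column of $B$. If $s$ is a substitute for $t$ and $y_s=0$, then *moving* $t$ to $s$ interchanges the entries $y_s$ and $y_t$.

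**Assumption 3.** *The set $\mathcal Y$ is closed under deletions and moves.*

Neither operation increases $By$ or destroys the bounds $y\le u$. Hence, $Y$ is closed under both as well.

Assumption 3 holds for $\mathcal Y=\mathbb Z_+^n$ and for $\mathcal Y=\{0,1\}^n$. Beck et al. (2023) do not state it, but they use deletions in the proof of their Proposition 6 and moves in the proofs of their Theorems 3 and 4. Appendix A shows that neither closure property can be dropped. As in the original proofs, moves are only needed for the pairs of items that occur in the respective statement.

For $\Gamma=0$, interdiction cuts, lifted cuts, and dominance inequalities are developed by Fischetti et al. (2019). Beck et al. (2023) carry them over to Problem (1) and name their Theorems 2–5 as their main results. (We refer to the numbering in the version dated April 21, 2023.) They treat an extended formulation and a multi-follower formulation separately, building on Bertsimas and Sim (2003) and Álvarez-Miranda et al. (2013). Their proofs are the only ones that we have seen. The overview in Beck (2026) refers to the dissertation Beck (2024) for the derivation of these cuts, which we have not consulted.

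Tanınmış and Sinnl (2022) prove lifted cuts for monotone submodular objectives by first exchanging items and then removing the interdicted ones. Their result does not cover (2), because $f$ need not be submodular. For $\Gamma=1$, $d=(2,2)$, and $\Delta d=(1,1)$, each item alone has value 1, whereas both together have value 3.

Our contribution is a common short proof of Theorems 2–5 in Beck et al. (2023). Its two ingredients are known. One is the threshold formula for a sum of largest entries (Bertsimas and Sim 2003; Ogryczak and Tamir 2003), which we prove again. The other is the exchange of items used in the papers above. The simplification comes from applying the exchange to a sum of capped profits, which lies behind both formulations and for which the effect of each operation is known exactly. The expression that we call a capped profit also occurs as an intermediate term in the proof of Theorem 3 in Beck et al. (2023). Apart from textbook facts on the vertices of polyhedra, we use no result from the literature.

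Section 2 introduces capped profits and derives one general cut. In Section 3, we deduce the four theorems, which keep their original numbers. Section 4 compares the proofs and closes with two questions.

## 2. A GENERIC INTERDICTION CUT

### 2.1. Capped Profits

We write $r^+=\max\{r,0\}$. For a threshold $\theta\ge0$, the *capped profit* of $q\ge0$ units of item $i$ is

$$p_i^\theta(q):=d_iq-(\Delta d_iq-\theta)^+=\min\{d_iq,\ \underline d_iq+\theta\}. \tag{3}$$

In particular, $p_i^\theta(0)=0$. Comparing the two arguments of the minimum for items $s$ and $t$ gives

$$p_s^\theta(q)-p_t^\theta(q)\ \ge\ \min\{d_s-d_t,\ \underline d_s-\underline d_t\}\,q. \tag{4}$$

We further set

$$F^\theta(y):=\sum_{i=1}^np_i^\theta(y_i)-\Gamma\theta .$$

**Lemma 1.** *For all $y\in Y$ and $\theta\ge0$, we have $f(y)\ge F^\theta(y)$. Equality holds if $\theta$ is the $(\Gamma+1)$st largest of the numbers $\Delta d_1y_1,\dots,\Delta d_ny_n,0$.*

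*Proof.* Let $w_i=\Delta d_iy_i$. Every $S\subseteq[n]$ with $|S|\le\Gamma$ satisfies

$$\sum_{i\in S}w_i=|S|\,\theta+\sum_{i\in S}(w_i-\theta)\le\Gamma\theta+\sum_{i=1}^n(w_i-\theta)^+,$$

which is the first claim. Now take the stated $\theta$ and let $S$ consist of the indices of $\Gamma$ largest entries of $w$. Then $w_i\ge\theta$ for $i\in S$ and $w_i\le\theta$ for $i\notin S$, so that equality holds. □

### 2.2. The Cut

We call $(s_1,t_1),\dots,(s_K,t_K)$, $K\ge0$, *exchange pairs* for $y\in Y$ if these $2K$ items are distinct and, for each $k$, item $s_k$ is a substitute for $t_k$ with $y_{s_k}=0$.

**Theorem 1.** *Let $y\in Y$, let $\theta\ge0$, and let $(s_k,t_k)$, $k\in[K]$, be exchange pairs for $y$. Then, every feasible $x$ satisfies*

$$\Phi(x)\ \ge\ F^\theta(y)-\sum_{i=1}^np_i^\theta(y_i)^+\,x_i+\sum_{k=1}^K\big(p^\theta_{s_k}(y_{t_k})-p^\theta_{t_k}(y_{t_k})\big)(1-x_{s_k}). \tag{5}$$

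*Proof.* Starting from $y$, move $t_k$ to $s_k$ for every $k$ with $x_{s_k}=0$. This changes $F^\theta$ by exactly the last sum in (5). Next, delete every item $i$ with $x_i=1$. Nothing has been moved to such an item, so its entry is $y_i$ or $0$, and deleting it lowers $F^\theta$ by at most $p_i^\theta(y_i)^+$. The resulting vector $y'$ lies in $Y(x)$, and Lemma 1 gives $\Phi(x)\ge f(y')\ge F^\theta(y')$. □

## 3. CONSEQUENCES FOR MONOTONE Γ-ROBUST FOLLOWERS

### 3.1. Exact Reformulations

We first express the two formulations of Beck et al. (2023) in terms of capped profits. The *extended formulation* uses the set

$$\Psi=\{(y,z,\theta)\in Y\times\mathbb R^n_+\times\mathbb R_+:\ z_i+\theta\ge\Delta d_iy_i,\ i\in[n]\}$$

and the set $\hat\Psi\subseteq\Psi$ of vertices of its convex hull. Its cuts are

$$\eta\ \ge\ E_x(y,z,\theta):=\sum_{i=1}^nd_iy_i(1-x_i)-\Gamma\theta-\sum_{i=1}^nz_i\qquad\text{for all }(y,z,\theta)\in\hat\Psi. \tag{6}$$

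Every point of $\Psi$ satisfies $p_i^\theta(y_i)\ge d_iy_i-z_i$ and $p_i^\theta(y_i)^+\le d_iy_i$ by (3). For $x\ge0$, we thus have

$$F^\theta(y)-\sum_{i=1}^np_i^\theta(y_i)^+\,x_i\ \ge\ E_x(y,z,\theta). \tag{7}$$

The *multi-follower formulation* is defined under the following assumption, which we only use where we say so.

**Assumption 4.** *The follower's variables are binary with $u_i=1$ for all $i\in[n]$, and the items are numbered so that $\Delta d_1\ge\dots\ge\Delta d_n\ge\Delta d_{n+1}:=0$.*

Let $L=\{\max\{\Gamma,1\},\dots,n+1\}$, where the maximum only excludes the undefined index 0. For $\ell\in L$, set $\tilde d(\ell)_i=d_i-(\Delta d_i-\Delta d_\ell)$ if $i\le\ell$ and $\tilde d(\ell)_i=d_i$ otherwise. Since every point of the binary set $Y$ is a vertex of its convex hull, the cuts of this formulation read

$$\eta\ \ge\ -\Gamma\Delta d_\ell+\sum_{i=1}^n\tilde d(\ell)_iy_i(1-x_i)\qquad\text{for all }y\in Y,\ \ell\in L. \tag{8}$$

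By the ordering of the items, their coefficients are capped profits:

$$p_i^{\Delta d_\ell}(q)=\tilde d(\ell)_i\,q\qquad\text{for }q\in\{0,1\}. \tag{9}$$

**Theorem 2.** *In Problem (1), the constraint $\eta\ge\Phi(x)$ is equivalent to the cuts (6). Under Assumption 4, it is also equivalent to the cuts (8).*

*Proof.* Fix a feasible $x$. We show that the largest right-hand side in each family is $\Phi(x)$. Let $y^*$ maximize $f$ over $Y(x)$ and let $\theta^*$ be its threshold from Lemma 1. Then, $F^{\theta^*}(y^*)=\Phi(x)$ and $x_iy_i^*=0$ for all $i$.

By (7) and Theorem 1 with $K=0$, the linear function $E_x$ is at most $\Phi(x)$ on $\Psi$. It takes this value at $(y^*,z^*,\theta^*)$ with $z_i^*=(\Delta d_iy_i^*-\theta^*)^+$. The set $\Psi$ is a finite union of polyhedra, one for each $y\in Y$, with the common recession cone $\{0\}\times\mathbb R_+^{n+1}$. Its convex hull is therefore a pointed polyhedron, and the maximum is also attained at a vertex.

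By (9), the right-hand side of (8) is the value of $F^{\Delta d_\ell}$ at the point $(y_i(1-x_i))_{i\in[n]}\in Y(x)$. By Lemma 1, it is at most $\Phi(x)$. As $y^*$ is binary, $\theta^*$ is one of the numbers $\Delta d_1,\dots,\Delta d_{n+1}$ and is at most $\Delta d_{\Gamma+1}$. Hence, $\theta^*=\Delta d_\ell$ for some $\ell\ge\Gamma+1$. For this $\ell$ and $y=y^*$, the right-hand side equals $\Phi(x)$. □

### 3.2. Dominance Inequalities and Lifted Cuts

For vectors, we write $v>w$ if $v\ge w$ and $v\ne w$, which includes the componentwise strict case.

**Theorem 3.** *Problem (1) has an optimal solution that satisfies $x_t\le x_s$ simultaneously for all items $s\ne t$ with*

$$A_{\cdot s}>A_{\cdot t},\quad B_{\cdot s}\le B_{\cdot t},\quad u_s\ge u_t,\quad d_s\ge d_t,\quad \underline d_s\ge\underline d_t .$$

*Proof.* Choose an optimal $x$ for which the sum of the entries of $Ax$ is largest. Suppose that $x_s=0$ and $x_t=1$ for such a pair, and let $x'$ arise from interchanging these two entries. Then $Ax'>Ax$, so $x'$ is feasible and has a larger sum.

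By Lemma 1, there are $y\in Y(x')$ and $\theta\ge0$ with $F^\theta(y)=\Phi(x')$. Since $y_s=0$, we can move $t$ to $s$, which yields a point $y'\in Y(x)$. Lemma 1 and (4) give

$$\Phi(x)\ge F^\theta(y')\ge F^\theta(y)=\Phi(x').$$

Thus, $x'$ is optimal as well, which contradicts the choice of $x$. □

We now turn to the lifted cuts. The items $t_k$ and $s_k$ are called $a_k$ and $b_k$ in Beck et al. (2023).

**Theorem 4.** *Let $(y,z,\theta)\in\hat\Psi$ and let $(s_k,t_k)$, $k\in[K]$, be exchange pairs for $y$ with $y_{t_k}\ge1$, $\Delta d_{t_k}<\Delta d_{s_k}$, and $\underline d_{t_k}<\underline d_{s_k}$. Then, the cut*

$$\eta\ \ge\ \sum_{i=1}^nd_iy_i(1-x_i)-\Gamma\theta-\sum_{i=1}^nz_i+\sum_{k=1}^K(\underline d_{s_k}-\underline d_{t_k})\,y_{t_k}(1-x_{s_k}) \tag{10}$$

*is valid for Problem (1).*

*Proof.* Insert (7) and (4) into (5). For the $k$th pair, the minimum in (4) equals $\underline d_{s_k}-\underline d_{t_k}$ because $\Delta d_{t_k}<\Delta d_{s_k}$. □

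This proof applies to every point of $\Psi$. It also applies to arbitrary exchange pairs if the minimum in (4) is kept as the lifting coefficient.

For the multi-follower formulation, let $D_+^\ell=\{i\in[n]:\tilde d(\ell)_i>0\}$.

**Theorem 5.** *Suppose that Assumption 4 holds. Let $y\in Y$, let $\ell\in L$, and let $(s_k,t_k)$, $k\in[K]$, be exchange pairs for $y$ with $s_k,t_k\in D_+^\ell$, $y_{t_k}=1$, and $\tilde d(\ell)_{t_k}<\tilde d(\ell)_{s_k}$. Then, the cut*

$$\eta\ \ge\ -\Gamma\Delta d_\ell+\sum_{i\in D_+^\ell}\tilde d(\ell)_iy_i(1-x_i)+\sum_{k=1}^K\big(\tilde d(\ell)_{s_k}-\tilde d(\ell)_{t_k}\big)(1-x_{s_k}) \tag{11}$$

*is valid for Problem (1).*

*Proof.* Delete the items outside $D_+^\ell$ from $y$, which affects neither the hypotheses nor (11). For $\theta=\Delta d_\ell$, we then have $p_i^\theta(y_i)^+=p_i^\theta(y_i)$ for all $i$. By (9), the right-hand sides of (5) and (11) coincide. □

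## 4. CONCLUSION

Under Assumptions 1–3, together with Assumption 4 for the multi-follower cuts, the four main theorems of Beck et al. (2023) follow from the threshold formula by moving and deleting items. Table 1 lists the steps that are saved.

TABLE 1. Ingredients of the two sets of proofs. Numbers in the middle column refer to Beck et al. (2023).

| Result | Original proof | Present proof |
|---|---|---|
| Theorem 2 | Two reformulations after Bertsimas and Sim (Lemmas 1 and 3), the index reduction of Álvarez-Miranda et al., and two penalized problems (Propositions 6 and 7) | Lemma 1 and deletion of the interdicted items |
| Theorem 3 | An exchange that also rebuilds the variables $z$, repeated for each violated pair | One move and (4), applied to an extremal optimal solution |
| Theorem 4 | An exchange, the form of $z$ at a vertex, the expansions (23) and (24), and a three-case analysis of the remainder (25) | Insert (4) and (7) into (5) |
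| Theorem 5 | Proposition 9, another exchange, and the expansions (27) and (28) | Set $\theta=\Delta d_\ell$ in (5) |

Two questions are not addressed here.

1. The proof of Theorem 4 shows that the cut obtained from (5) is at least as strong as (10) on all of $[0,1]^n$. We have not tested whether using it speeds up a branch-and-cut method.
2. Our argument needs a parameter that makes the robust objective separable. Which other uncertainty sets provide such a parameter and lead to useful lifted cuts?

## APPENDIX A. THE ROLE OF ASSUMPTION 3

The following examples are not needed for the proofs. They show that Theorems 2–4 fail for arbitrary sets $\mathcal Y\subseteq\mathbb Z^n_+$. Let $n=2$, $\Gamma=1$, $d=(1,3)$, $\Delta d=(0,1)$, $B=0$, $b=0$, and $u=(1,1)$. The leader's constraint is $-2x_1-x_2\ge-2$, which only excludes $x=(1,1)$.

**Example 1.** The set $\mathcal Y=\{(0,0),(1,1)\}$ is closed under moves but not under deletions. For $x=(1,0)$, we have $\Phi(x)=0$. However, the cut (6) for the vertex $y=(1,1)$, $z=(0,1)$, $\theta=0$ requires $\eta\ge2$. Hence, Theorem 2 fails.

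**Example 2.** The set $\mathcal Y=\{(0,0),(1,0)\}$ is closed under deletions but not under moves. Here, $\Phi(x)=1-x_1$, so the only optimal solution is $x=(1,0)$, $\eta=0$. It violates the inequality $x_1\le x_2$ that Theorem 3 gives for $s=2$ and $t=1$. It also violates the cut $\eta\ge(1-x_1)+(1-x_2)$ that Theorem 4 gives for the same pair and the vertex $y=(1,0)$, $z=0$, $\theta=0$.
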